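# A short analysis of Variance-UCB for multi-group mean estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analyst splits $T$ samples adaptively among several groups and wishes to minimize the $p$-norm of the variances of the group mean estimators. Aznag, Cummings and Elmachtoub proved that, for sub-Gaussian groups with positive variances and finite $p\ge 1$, their algorithm Variance-UCB has regret $\tilde O(T^{-2})$. We give a short proof of this theorem, for the same algorithm and under the same assumptions. The proof looks at a single decision of the algorithm and then applies one symmetrization inequality. It neither differentiates the objective nor follows the allocation over time. It also yields their $\tilde O(T^{-3/2})$ bound for $p=\infty$.

## 1 Introduction

When several group means must be estimated from a shared budget, noisier groups should receive more samples. The noise levels are unknown, so the analyst has to learn them while spending the budget. Aznag, Cummings and Elmachtoub [1] measure the outcome by the $p$-norm of the estimators' variances and propose an optimistic policy, Variance-UCB. Their main theorem bounds its regret by $\tilde O(T^{-2})$ for finite $p$, when the groups are sub-Gaussian with positive variances.

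Their proof first bounds the distance between the realized and optimal allocations, using an auxiliary sequence that dominates the sample counts at all times. It then expands the objective around its minimizer and bounds the third derivatives in the remainder. We show that both stages can be avoided.

### 1.1 Our contributions

Let $x_g$ be the number of samples that group $g$ receives, divided by the number it should ideally receive. We work only with the ratios $x_g/x_h$.

- **The ratios determine the loss to second order.** If all ratios are at most $e^{\varepsilon}$, the objective is within a factor $\cosh(p\varepsilon)^{1/p}\le e^{p\varepsilon^2/2}$ of its optimum. The argument also identifies the optimum (Lemma 1).
- **One decision bounds every ratio.** On the usual confidence event, the last sample of the most oversampled group shows that one can take $\varepsilon=\tilde O(T^{-1/2})$ (Lemma 2).

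The optimum is of order $1/T$, so the theorem follows. Table 1 compares the two proofs. Both start from the same confidence event, and we use no lemma of [1].

| Task | Proof in [1] | This paper |
|---|---|---|
| Find the optimum and bound the excess loss | Derivatives up to third order, optimality conditions, Taylor remainder (Lemmas 1, 4, 7) | Jensen's inequality and symmetrization (Lemma 1) |
| Control the allocation | Width functions, their inverses, a dominating sequence, induction over time (Lemmas 2, 3, 8–11) | One comparison of indices (Lemma 2) |
| Control undersampled groups | A separate summation argument | Not needed |

*Table 1: The steps of the two proofs.*

### 1.2 Related work

The case $p=\infty$ goes back to Antos et al. [4] and Carpentier et al. [5]; see [3, 10] for recent results. For general finite $p$, our work is closest to [1] and its extended version [2]. The latter treats general confidence procedures and controls the counts through the fixed points of a dynamical system. We do not reprove that more general framework, nor the lower bounds of [1]. The rate $\tilde O(T^{-2})$ has also been obtained for other algorithms. Fontaine et al. [7] cover $p=1$ using strong convexity and a presampling phase, and Wei et al. [14] cover finite $p$ with phased algorithms.

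Both of our ingredients have precedents. Examining an oversampled group at its last pull is an idea of Carpentier et al. [5] and Carpentier and Munos [6], generalized by Shekhar et al. [11]. Those works use it to bound the deviation of each count from its target. Lemma 1 is a variant of the Kantorovich inequality [8], obtained by a standard symmetrization. Bounds of this kind on the cost of imperfect weights and allocations appear in Tukey [12] and Kish [9]. Our contribution is to join the two: the last-pull comparison, left in ratio form, is exactly the input that a Kantorovich-type inequality needs.

## 2 Problem formulation

There are $G\ge2$ groups. Group $g\in[G]$ has an unknown distribution $\mathcal D_g$ with mean $\mu_g$ and standard deviation $\sigma_g$. Its $k$-th query reveals $Y_{g,k}\sim\mathcal D_g$, and all these variables are independent. A policy queries one group in each of $T\ge 2G$ periods and ends with counts $n=(n_1,\dots,n_G)$. For $p\in[1,\infty]$, the objective, benchmark and regret are

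$$
R_{p,T}(n)=\left\|\left(\frac{\sigma_g^2}{n_g}\right)_{g\in[G]}\right\|_p,\qquad
R^*_{p,T}=\inf_{\substack{m\in(0,\infty)^G\\ \sum_g m_g=T}}R_{p,T}(m),\qquad
\mathrm{Regret}_{p,T}=\mathbb E[R_{p,T}(n)]-R^*_{p,T}.
$$

We make the two assumptions of [1].

**Assumption 1.** There are known constants $c_1,c_2>0$ such that $\mathbb P(|Y_{g,1}-\mu_g|\ge u)\le c_2e^{-u^2/c_1}$ for all $g$ and all $u>0$.

**Assumption 2.** $\sigma_{\min}:=\min_g\sigma_g>0$.

Asymptotic notation refers to $T\to\infty$ with $p$ and $\mathcal D$ fixed, and $\tilde O$ hides powers of $\log T$. We write

$$
q=\frac{2p}{p+1}\in[1,2],\qquad \Sigma_p=\sum_g\sigma_g^q,\qquad \lambda_g=\frac{\sigma_g^q}{\Sigma_p},\qquad x_g=\frac{n_g}{\lambda_gT},
$$

with $q=2$ when $p=\infty$. For any allocation of $T$ samples,

$$
\sum_g\lambda_g=\sum_g\lambda_gx_g=1. \tag{1}
$$

## 3 The Variance-UCB algorithm

### 3.1 The algorithm

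For $k\ge2$, let $s_g(k)$ be the sample standard deviation of $Y_{g,1},\dots,Y_{g,k}$, with denominator $k-1$. Given a parameter $C_T>0$, set

$$
U_g(k)=s_g(k)+\frac{C_T}{\sqrt k}.
$$

Variance-UCB first samples every group twice. In each later period it samples a group maximizing $U_g(k_g)^q/k_g$, where $k_g$ is the current count of group $g$. Ties are broken arbitrarily.

The parameter $C_T$ is chosen to make the following event likely:

$$
\mathcal A_T=\left\{|s_g(k)-\sigma_g|\le \frac{C_T}{\sqrt k}\ \text{ for all } g\in[G],\ 2\le k\le T\right\}.
$$

We call a tuning $(C_T)$ *valid* if $C_T=\tilde O(1)$ and $\mathbb P(\mathcal A_T^c)=O(T^{-2})$.

The tuning of [1] is valid. It comes from the concentration bound of Carpentier et al. [5, Lemma 2], which states that under Assumption 1 with $c_1,c_2\ge1$, and for $0<\delta\le 2/e$, the choice

$$
C_T=2\sqrt{2c_1\log(c_2/\delta)\log(2/\delta)}+\frac{\sqrt{2c_1\delta T\,(1+c_2+\log(c_2/\delta))}}{1-\delta}
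$$

gives $\mathbb P(\mathcal A_T^c)\le 2GT\delta$. For $\delta=T^{-7/2}$, we get $C_T=\Theta(\log T)$ and $\mathbb P(\mathcal A_T^c)\le2GT^{-5/2}$.

The exact formula plays no role below. For completeness, Appendix A shows from textbook inequalities that, under Assumptions 1 and 2, every tuning of order $\log T$ is valid.

### 3.2 Regret guarantee

The first claim below is Theorem 1 of [1]. The second is its finite-horizon form.

**Theorem 1.** *Let $1\le p<\infty$, and let $\mathcal D$ satisfy Assumptions 1 and 2. With any valid tuning, and in particular with that of [1], Variance-UCB satisfies*

$$
\mathrm{Regret}_{p,T}=O\!\left(\frac{1+C_T^2}{T^2}\right)=\tilde O(T^{-2}).
$$

*More precisely, for any $C_T>0$ and any $T$ with $N:=T\min_g\lambda_g\ge3$,*

$$
\mathrm{Regret}_{p,T}\le\frac{\Sigma_p^{1+1/p}}{T}\left(e^{p\varepsilon^2/2}-1\right)+\|\sigma^2\|_p\,\mathbb P(\mathcal A_T^c),
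\qquad
\varepsilon:=\frac1{N-1}+\frac{4C_T}{\sigma_{\min}\sqrt{N-1}}. \tag{2}
$$

## 4 Proof of Theorem 1

We first bound the objective in terms of the ratios $x_g/x_h$, and then bound the ratios produced by the algorithm.

### 4.1 Properties of the objective

**Lemma 1** (Cost of imbalance). *For $1\le p<\infty$, we have $R^*_{p,T}=\Sigma_p^{1+1/p}/T$. Moreover, every $n\in(0,\infty)^G$ with $\sum_gn_g=T$ satisfies*

$$
\left(\frac{R_{p,T}(n)}{R^*_{p,T}}\right)^p\le\sum_{g,h}\lambda_g\lambda_h\cosh\!\left(p\log\frac{x_g}{x_h}\right). \tag{3}
$$

*Proof.* Substituting $\sigma_g^{2p}=(\Sigma_p\lambda_g)^{p+1}$ and $n_g=T\lambda_gx_g$ gives

$$
R_{p,T}(n)^p=\frac{\Sigma_p^{p+1}}{T^p}\sum_g\lambda_gx_g^{-p}.
$$

By (1) and Jensen's inequality, both $\sum_g\lambda_gx_g^{-p}$ and $\sum_g\lambda_gx_g^{p}$ are at least $1$. The first bound is attained at $x=(1,\dots,1)$, which gives the value of $R^*_{p,T}$. The second gives

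$$
\left(\frac{R_{p,T}(n)}{R^*_{p,T}}\right)^p=\sum_h\lambda_hx_h^{-p}
\le\Big(\sum_g\lambda_gx_g^{p}\Big)\Big(\sum_h\lambda_hx_h^{-p}\Big)
=\sum_{g,h}\lambda_g\lambda_h\left(\frac{x_g}{x_h}\right)^p.
$$

Averaging the terms $(g,h)$ and $(h,g)$ yields (3). $\square$

This last averaging cancels the first-order error, which is why the rate is $T^{-2}$ rather than $T^{-3/2}$.

### 4.2 Properties of the allocation

**Lemma 2** (Last sample). *Let $p\in[1,\infty]$, and let $n$ be the final counts of Variance-UCB. On $\mathcal A_T$, for every group $g$ with $n_g\ge3$ and every group $h$,*

$$
\log\frac{x_g}{x_h}\le\frac1{n_g-1}+\frac{4C_T}{\sigma_g\sqrt{n_g-1}}.
$$

*Proof.* Consider the last period in which $g$ is sampled. Since $n_g\ge3$, it comes after the initialization. At the start of that period, $g$ has $k=n_g-1$ samples and $h$ has $j$ samples, with $2\le j\le n_h$. Then

$$
\frac{\sigma_h^q}{n_h}\le\frac{U_h(j)^q}{j}\le\frac{U_g(k)^q}{k}\le\frac{\sigma_g^q}{n_g}\left(1+\frac1k\right)\left(1+\frac{2C_T}{\sigma_g\sqrt k}\right)^q.
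$$

The first step uses $U_h(j)\ge\sigma_h$ on $\mathcal A_T$ and $j\le n_h$. The second is the selection rule. The third uses $U_g(k)\le\sigma_g+2C_T/\sqrt k$ on $\mathcal A_T$ and $n_g=k+1$.

The ratio of $\sigma_h^q/n_h$ to $\sigma_g^q/n_g$ equals $x_g/x_h$. The claim follows by taking logarithms and using $\log(1+u)\le u$ and $q\le2$. $\square$

### 4.3 Putting everything together

*Proof of Theorem 1.* Suppose that $N\ge3$ and that $\mathcal A_T$ holds. Let $g^*$ maximize $x_g$. By (1), $x_{g^*}\ge1$, so $n_{g^*}\ge N\ge3$. Applying Lemma 2 to $g^*$ and a group minimizing $x_h$ gives

$$
\left|\log\frac{x_g}{x_h}\right|\le\varepsilon\qquad\text{for all } g,h. \tag{4}
$$

By Lemma 1 and $\cosh u\le e^{u^2/2}$, we obtain $R_{p,T}(n)\le R^*_{p,T}\,e^{p\varepsilon^2/2}$.

Outside $\mathcal A_T$, we have $R_{p,T}(n)\le\|\sigma^2\|_p$ because every count is at least $1$. Taking expectations proves (2).

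Finally, $N=\Theta(T)$ by Assumption 2. For a valid tuning, $\varepsilon^2=O((1+C_T^2)/T)$ tends to $0$ and $\mathbb P(\mathcal A_T^c)=O(T^{-2})$. The right side of (2) is therefore $O((1+C_T^2)/T^2)$. $\square$

## 5 Extensions

This section is not needed for Theorem 1. We first recover Theorem 3 of [1].

**Corollary 1** (Infinite norm). *Under Assumptions 1 and 2, Variance-UCB with a valid tuning satisfies $\mathrm{Regret}_{\infty,T}=\tilde O(T^{-3/2})$.*

*Proof.* Here $R_{\infty,T}(n)=\Sigma_\infty/(T\min_gx_g)$. By (1), $\min_gx_g\le1\le\max_gx_g$, so $R^*_{\infty,T}=\Sigma_\infty/T$. The derivation of (4) is unchanged. Hence, for large $T$, on $\mathcal A_T$ we have $R_{\infty,T}(n)\le e^\varepsilon R^*_{\infty,T}$, with $\varepsilon=\tilde O(T^{-1/2})$. The complement of $\mathcal A_T$ contributes $O(T^{-2})$ as before. $\square$

The bound (2) charges every group the error of the worst one. Applying Lemma 2 to each group gives a leading term that is a sum over groups, of the same shape as the sub-Gaussian bound in [2].

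**Corollary 2** (Leading term). *Under Assumptions 1 and 2, for $1\le p<\infty$ and a valid tuning with $C_T\to\infty$, Variance-UCB satisfies*

$$
\frac{\mathrm{Regret}_{p,T}}{R^*_{p,T}}\le(16+o(1))\,\frac{p\,C_T^2}{T}\sum_g\frac1{\sigma_g^2}.
$$

*Proof.* On $\mathcal A_T$, (4) and $\max_g x_g\ge1$ give $n_g\ge e^{-\varepsilon}\lambda_gT$ for every $g$. For large $T$, Lemma 2 therefore applies to every group. It gives $\log(x_g/x_h)\le\varepsilon_g$ for all $g,h$, where

$$
\varepsilon_g=(4+o(1))\frac{C_T}{\sigma_g\sqrt{\lambda_gT}}
$$

is deterministic and tends to $0$. Thus $\log^2(x_g/x_h)\le\varepsilon_g^2+\varepsilon_h^2$, and (3) yields

$$
\frac{R_{p,T}(n)}{R^*_{p,T}}\le\Big(\sum_g\lambda_ge^{p^2\varepsilon_g^2/2}\Big)^{2/p}=1+(1+o(1))\,p\sum_g\lambda_g\varepsilon_g^2 .
$$

The complement of $\mathcal A_T$ adds $O(1/T)=o(C_T^2/T)$ to the expected ratio. $\square$

## 6 Conclusion

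The regret bound for Variance-UCB rests on two facts. The selection rule keeps the ratios $x_g/x_h$ close to $1$, and a finite $p$-norm pays only quadratically for their deviation from $1$. The data enter only through the confidence event, so bounds for other confidence procedures can be sought by changing the last inequality in the displayed chain of Lemma 2.

## References

[1] A. Aznag, R. Cummings, A. N. Elmachtoub. An active learning framework for multi-group mean estimation. *Advances in Neural Information Processing Systems* 36, 2023.

[2] A. Aznag, R. Cummings, A. N. Elmachtoub. An active learning framework for multi-group mean estimation. Extended version, arXiv:2505.14882, 2025.

[3] A. Aznag, R. Cummings, A. N. Elmachtoub. A complexity measure for active learning in multi-group mean estimation. *Conference on Learning Theory*, 2026. arXiv:2606.14690.

[4] A. Antos, V. Grover, C. Szepesvári. Active learning in heteroscedastic noise. *Theoretical Computer Science* 411, 2010.

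[5] A. Carpentier, A. Lazaric, M. Ghavamzadeh, R. Munos, P. Auer, A. Antos. Upper-confidence-bound algorithms for active learning in multi-armed bandits. arXiv:1507.04523, 2015. Conference version in *Algorithmic Learning Theory*, 2011.

[6] A. Carpentier, R. Munos. Finite-time analysis of stratified sampling for Monte Carlo. *Advances in Neural Information Processing Systems* 24, 2011.

[7] X. Fontaine, P. Perrault, M. Valko, V. Perchet. Online A-optimal design and active linear regression. *International Conference on Machine Learning*, 2021. arXiv:1906.08509.

[8] L. V. Kantorovich. Functional analysis and applied mathematics. *Uspekhi Matematicheskikh Nauk* 3(6), 1948.

[9] L. Kish. Optima and proxima in linear sample designs. *Journal of the Royal Statistical Society, Series A* 139, 1976.

[10] S. Pandey, S. Kumar. Explore, refine, then commit: nearly optimal multi-group mean estimation with active learning. *Uncertainty in Artificial Intelligence*, PMLR 337, 2026.

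[11] S. Shekhar, T. Javidi, M. Ghavamzadeh. Adaptive sampling for estimating multiple probability distributions. arXiv:1910.12406, 2019.

[12] J. W. Tukey. Approximate weights. *Annals of Mathematical Statistics* 19, 1948.

[13] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[14] Z. Wei, H. Zhong, X. Li. Exploration-free algorithms for multi-group mean estimation. arXiv:2510.10374, 2025.

## A Validity of the tuning

This appendix can replace the citation of [5] in Section 3.1. It follows the standard argument for concentration of the Euclidean norm [13, Theorem 3.1.1].

**Lemma 3.** *Under Assumptions 1 and 2, there is a constant $K$, depending only on $\mathcal D$, such that $\mathbb P(\mathcal A_T^c)\le4GT^{-5/2}$ whenever $C_T\ge K\sqrt{\log T}$. In particular, every tuning with $C_T=\Theta(\log T)$ is valid.*

*Proof.* Fix $g$ and $k\ge2$. Let $Z=(Y_{g,i}-\mu_g)_{i\le k}$, and let $\bar Z$ be the mean of its coordinates. By Assumption 1, the $Z_i$ are centered and sub-Gaussian, and the $Z_i^2-\sigma_g^2$ are centered and sub-exponential. The inequalities of Hoeffding and Bernstein [13, Theorems 2.6.2 and 2.8.1] give a constant $b>0$, depending only on $\mathcal D$, such that for all $u,v>0$,

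$$
\mathbb P\big(\sqrt k\,|\bar Z|\ge u\big)\le2e^{-bu^2},\qquad
\mathbb P\big(\big|\|Z\|_2^2-k\sigma_g^2\big|\ge v\big)\le2e^{-b\min(v^2/k,\,v)}.
$$

If $\big|\|Z\|_2-\sigma_g\sqrt k\big|\ge u$, then factoring the difference of squares gives $\big|\|Z\|_2^2-k\sigma_g^2\big|\ge u\max(u,\sigma_g\sqrt k)$. Set $b'=b\min(1,\sigma_{\min}^2)$. With probability at least $1-4e^{-b'u^2}$, both $\sqrt k\,|\bar Z|$ and $\big|\|Z\|_2-\sigma_g\sqrt k\big|$ are therefore at most $u$.

Since $\sqrt{k-1}\,s_g(k)=\|Z-\bar Z\mathbf 1\|_2$, the triangle inequality gives, on this event,

$$
\sqrt{k-1}\,|s_g(k)-\sigma_g|\le2u+\sigma_g\big(\sqrt k-\sqrt{k-1}\big)\le2u+\sigma_g .
$$

As $k\le2(k-1)$, it follows that $\sqrt k\,|s_g(k)-\sigma_g|\le\sqrt2\,(2u+\sigma_g)$.

Take $u=\sqrt{3.5\log T/b'}$ and a union bound over the at most $GT$ pairs $(g,k)$. Since $T\ge4$, we have $\log T\ge1$, so the lemma holds with $K=\sqrt2\,\big(2\sqrt{3.5/b'}+\max_g\sigma_g\big)$. $\square$
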